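# The Worst-Case Order of Regret-Optimal Controllers under Partial Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a linear time-invariant controller needs to minimize regret from noisy measurements over a doubly infinite horizon. The plant has $n$ states and satisfies the standard conditions of LQG control. For the non-causal $\mathcal H_2$ reference, we construct an internally stabilizing controller with at most $5n-1$ states that attains the optimal regret. The solution of Hajar, Sabag and Hassibi leads to $7n$ states. For every $n$, we exhibit a plant on which $5n-1$ states are necessary. We also show that $3n$ states achieve the optimal regret within a factor $16n^2$, whereas $3n-5$ states guarantee no finite factor. Finally, for an arbitrary rational reference with a bounded closed loop, we obtain the optimal regret from one semidefinite program and, when this regret is positive, bound the order of an optimal controller.

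## I. Introduction

A regret-optimal controller is designed to stay as close as possible, in cost, to a reference that can see the future. The comparison is made on every disturbance of finite energy, so no statistical model is required. Tracking such a reference takes memory. LQG and $\mathcal H_\infty$ controllers can be built with the $n$ states of the plant, but the known regret-optimal measurement-feedback controllers are several times larger. This paper asks how much of that memory is necessary.

With full information, regret minimization is a Nehari problem [2]. Under partial observability, the problem depends on what the reference observes. If it observes the disturbance itself, a level-dependent spectral factorization gives an $\mathcal H_\infty$ problem and a controller with $2n$ states [5], [6]. Goel and Hassibi [3] proposed instead the $\mathcal H_2$-optimal non-causal controller that observes only the measurements, and reduced this case to a Nehari problem. The analogous filter has $3n$ states [4]. Finite-horizon regret problems have also been treated by semidefinite programming [7].

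The closest work is that of Hajar, Sabag and Hassibi [1]. They extend the Nehari reduction to any reference, and give a state-space solution for the $\mathcal H_2$ reference at a prescribed regret level [1, Theorem 2]. Their solution uses five Riccati equations, three of which depend on the level, and realizes the Youla parameter with $6n$ states. Recovering the controller adds a copy of the plant, for a total of $7n$ states. For an unstable plant, that realization must be reduced before it stabilizes the loop internally. We know of no earlier lower bound on the order of these controllers. Upper bounds on the order of $\mathcal H_\infty$-optimal controllers go back to [8], [9].

Our contributions, for linear time-invariant controllers and under Assumption 1 below, are as follows.

1. For any rational reference with a bounded closed loop, one semidefinite program gives the optimal regret. A positive optimum is attained with $n+\delta-1$ states, where $2\delta$ is the McMillan degree of the reference cost (Theorem 1).
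2. For the $\mathcal H_2$ reference, we give an exactly optimal, internally stabilizing controller with at most $5n-1$ states. It uses the two LQG Riccati equations and one level-dependent Riccati equation. Deleting one block leaves $3n$ states and multiplies the regret by at most $16n^2$ (Theorem 2).
3. The bound $5n-1$ is sharp for every $n$, and $n+\delta-1$ is sharp for every $\delta\ge4n$. For the $\mathcal H_2$ reference, nearly $5n$ states can be necessary even when a small fixed relative loss is allowed, and $3n-4$ states are necessary to guarantee any finite factor (Theorem 3).

Section II sets up the problem. Section III treats arbitrary references, Section IV constructs the explicit controller, and Section V gives the lower bounds. Appendix A states the known results we use, and Appendix B contains the proofs.

## II. Problem Definition and Preliminaries

### A. Notation

For a rational matrix $G$, put $G^*(z)=G(1/\bar z)^*$. Its McMillan degree, counting poles at infinity, is $\deg G$, and its supremum norm on the unit circle is $\|G\|_\infty$. Let $\mathbb E=\{|z|>1\}\cup\{\infty\}$, and let $\mathcal H^\infty$ denote the bounded analytic functions on $\mathbb E$. A rational matrix is *stable* if it lies in $\mathcal H^\infty$. A constant square matrix is stable if its spectral radius $\rho$ is less than one. Square roots of constant positive definite matrices are symmetric. All systems have real coefficients unless stated otherwise.

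### B. The control setting

As in [1], the plant is

$$x_{i+1}=Fx_i+G_1w_i+G_2u_i,\qquad s_i=Lx_i,\qquad y_i=Hx_i+v_i,\tag{1}$$

with $x_i\in\mathbb R^n$ and $i\in\mathbb Z$. The disturbance is $d=(w,v)\in\ell_2$, and the cost is $J=\|s\|_2^2+\|u\|_2^2$.

**Assumption 1.** The pair $(F,G_2)$ is stabilizable and $(F,H)$ is detectable. Every eigenvalue of $F$ on the unit circle is controllable through $G_1$ and observable through $L$.

The first sentence is necessary for internal stabilization. The second follows from the assumption made in [1].

Write $P_{1j}=L(zI-F)^{-1}G_j$ and $P_{2j}=H(zI-F)^{-1}G_j$. A controller $u=Ky$, with $Q=K(I-P_{22}K)^{-1}$, maps $d$ to $(s,u)$ by

$$T_Q=\begin{pmatrix}P_{11}&0\\0&0\end{pmatrix}+\begin{pmatrix}P_{12}\\ I\end{pmatrix}Q\begin{pmatrix}P_{21}&I\end{pmatrix}.\tag{2}$$

The non-causal $\mathcal H_2$ controller $Q_2$ minimizes the Frobenius norm of $T_Q$ at each frequency:

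$$\begin{gathered}Q_2=-T^{-1}P_{12}^*P_{11}P_{21}^*U^{-1},\\ T=I+P_{12}^*P_{12},\qquad U=I+P_{21}P_{21}^*,\qquad V=I+P_{21}^*P_{21}.\end{gathered}\tag{3}$$

### C. Regret-optimal control under partial observability

A controller is *admissible* if it is a causal, finite-dimensional, linear time-invariant system that stabilizes (1) internally. Its *order* is its number of states. A *reference* is a rational $Q_0$, not necessarily causal, for which $T_{Q_0}$ has no pole on the unit circle. Its cost is the quadratic form on $\ell_2$ with symbol $\Phi=T_{Q_0}^*T_{Q_0}$.

**Problem 1 (The Regret Problem).** Let

$$\operatorname{Reg}(K)=\sup_{d\ne0}\frac{\|T_Qd\|_2^2-\|T_{Q_0}d\|_2^2}{\|d\|_2^2}=\max_{|z|=1}\lambda_{\max}(T_Q^*T_Q-\Phi).\tag{4}$$

Find the infimum $\lambda_\star$ of $\operatorname{Reg}(K)$ over admissible controllers, and attain it with a controller of low order.

Our regret level $\lambda$ corresponds to $\gamma^2$ in [1].

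### D. Parameterization around the LQG controller

Under Assumption 1, the Riccati equations

$$\begin{aligned}P&=F^*PF+L^*L-K_c^*R_cK_c,& R_c&=I+G_2^*PG_2,& K_c&=R_c^{-1}G_2^*PF,\\ \Sigma&=F\Sigma F^*+G_1G_1^*-K_eR_eK_e^*,& R_e&=I+H\Sigma H^*,& K_e&=F\Sigma H^*R_e^{-1}\end{aligned}\tag{5}$$

have solutions $P,\Sigma\succeq0$ for which $F_c=F-G_2K_c$ and $F_e=F-K_eH$ are stable [10], [11]. Put $B_c=G_2R_c^{-1/2}$ and $C_e=R_e^{-1/2}H$. The LQG controller with an additional input $f$ is

$$\begin{aligned}e_i&=R_e^{-1/2}(y_i-H\hat x_i),&\bar x_i&=\hat x_i+\Sigma C_e^*e_i,\\ u_i&=-K_c\bar x_i+R_c^{-1/2}f_i,&\hat x_{i+1}&=F\bar x_i+G_2u_i.\end{aligned}\tag{6}$$

By the Youla parameterization [10], the transfer matrices of admissible controllers are exactly those obtained by setting $f=Ye$ with $Y$ rational and stable. Moreover,

$$Q=Q_{\rm lqg}+T^{-1/2}YU^{-1/2},\qquad T_Q=T_{\rm lqg}+\Psi_cY\Psi.\tag{7}$$

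Here the subscript "lqg" refers to $Y=0$, and

$$T^{1/2}=R_c^{1/2}\big(I+K_c(zI-F)^{-1}G_2\big),\qquad U^{1/2}=\big(I+H(zI-F)^{-1}K_e\big)R_e^{1/2}$$

satisfy $T=T^{*/2}T^{1/2}$ and $U=U^{1/2}U^{*/2}$. The matrices $\Psi_c=\binom{P_{12}}{I}T^{-1/2}$ and $\Psi=U^{-1/2}(P_{21}\ \ I)$ are stable, with $\Psi_c^*\Psi_c=I$, $\Psi\Psi^*=I$ and $e=\Psi d$. Hence (7) also identifies references $Q_0$ with rational matrices $Y_0$ that have no pole on the circle.

## III. Main Result I: Arbitrary Rational References

Fix a reference. Let $\delta$ be the degree of the causal part of $\Phi$, so that $\deg\Phi=2\delta$. Choose $\beta>0$ with $\beta^2>\|\Phi\|_\infty$. By Lemma 4 in Appendix A,

$$\beta^2I-\Phi=\Gamma^*\Gamma\tag{8}$$

for a system $\Gamma$ with a stable state matrix of size $\delta$. Unlike the factors used in [5], [6], $\Gamma$ does not depend on the regret level. Appending $\Gamma$ to (1), with performance output $o=(s,u,\Gamma d)$, gives a plant with $n+\delta$ states:

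$$\mathsf x_{i+1}=\mathsf A\mathsf x_i+\mathsf B_1d_i+\mathsf B_2u_i,\quad o_i=\mathsf C_1\mathsf x_i+\mathsf D_{11}d_i+\mathsf D_{12}u_i,\quad y_i=\mathsf C_2\mathsf x_i+\mathsf D_{21}d_i.\tag{9}$$

Consider the following linear matrix inequalities in a scalar $g$ and symmetric matrices $\mathsf R,\mathsf S$:

$$\begin{pmatrix}\mathsf A^*\mathsf S\mathsf A-\mathsf S&\mathsf A^*\mathsf S\mathsf B_1&\mathsf C_1^*\\ \mathsf B_1^*\mathsf S\mathsf A&\mathsf B_1^*\mathsf S\mathsf B_1-gI&\mathsf D_{11}^*\\ \mathsf C_1&\mathsf D_{11}&-gI\end{pmatrix}\prec0\quad\text{on }\ker(\mathsf C_2\ \ \mathsf D_{21}\ \ 0),\tag{10}$$

$$\begin{pmatrix}\mathsf A\mathsf R\mathsf A^*-\mathsf R&\mathsf A\mathsf R\mathsf C_1^*&\mathsf B_1\\ \mathsf C_1\mathsf R\mathsf A^*&\mathsf C_1\mathsf R\mathsf C_1^*-gI&\mathsf D_{11}\\ \mathsf B_1^*&\mathsf D_{11}^*&-gI\end{pmatrix}\prec0\quad\text{on }\ker(\mathsf B_2^*\ \ \mathsf D_{12}^*\ \ 0),\tag{11}$$

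$$\begin{pmatrix}\mathsf R&I\\ I&\mathsf S\end{pmatrix}\succeq0.\tag{12}$$

**Theorem 1.** *Let Assumption 1 hold, let $Q_0$ be any reference, and let $g_\star$ be the infimum of $g$ subject to (10)–(12). Then $\lambda_\star=g_\star^2-\beta^2$. If $\lambda_\star>0$, it is attained by an admissible controller of order at most $n+\delta-1$.*

Saving one state at the optimum is a familiar feature of $\mathcal H_\infty$ theory [8], [9], and we claim no novelty for that step. Lemma 1 below bounds $\delta$, and Theorem 3 shows that the structure of the regret problem permits no further saving in general.

## IV. Main Result II: The State-Space Model

We now construct an explicit controller for the reference $Q_2$. The Nehari problem of [1], [3] contains an anticausal target and a frequency weight. The key observation is that, in the coordinates (6), both are realized on one pair $(A,B)$ of size $2n$, which does not depend on the regret level.

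### A. Operators in the $z$-domain

Let $O_e=F_e^*O_eF_e+C_e^*C_e$, and define

$$\begin{gathered}A=\begin{pmatrix}F_c&0\\ F_e\Sigma L^*L&F_e\end{pmatrix},\qquad B=\begin{pmatrix}B_c\\0\end{pmatrix},\qquad C=C_e\begin{pmatrix}\Sigma P&I\end{pmatrix},\\ \Omega=\begin{pmatrix}L^*L(\Sigma-\Sigma O_e\Sigma)L^*L&L^*L(I-\Sigma O_e)\\ (I-O_e\Sigma)L^*L&0\end{pmatrix}.\end{gathered}\tag{13}$$

The matrix $A$ is stable. The target and the weight are

$$X(z)=B^*(z^{-1}I-A^*)^{-1}C^*,\qquad W(z)=B^*(z^{-1}I-A^*)^{-1}\Omega(zI-A)^{-1}B.\tag{14}$$

Assumption 1 is in force throughout this section.

**Lemma 1.** *Let $Y,Y_0$ be rational without poles on the circle, with corresponding $Q,Q_0$. Put $E=Y+X$ and $E_0=Y_0+X$.*

*(a) We have*

$$E=T^{1/2}(Q-Q_2)U^{1/2},\qquad W=T^{-*/2}P_{12}^*P_{11}V^{-1}P_{11}^*P_{12}T^{-1/2}.\tag{15}$$

*In particular, $W\succeq0$ on the circle, and $Q_2$ is the reference with $E_0=0$.*

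*(b) For $\lambda>0$, the regret of $Q$ against $Q_0$ is at most $\lambda$ if and only if, on the circle,*

$$\lambda^{-1}(E-E_0)^*W(E-E_0)+E^*E-E_0^*E_0\preceq\lambda I.\tag{16}$$

*(c) We have $\delta\le4n+\deg E_0$.*

Given (15), inequality (16) is a normalized form of the Schur complement condition in [1], [3]. The new parts are the realizations (14) and the bound (c). For $Q_0=Q_2$, (16) becomes

$$E^*M_\lambda E\preceq\lambda^2I,\qquad M_\lambda=\lambda I+W.\tag{17}$$

### B. Factorization

**Lemma 2.** *For every $\lambda>0$, the Riccati equation*

$$P_\lambda=A^*P_\lambda A+\Omega-K_\lambda^*R_\lambda K_\lambda,\quad R_\lambda=\lambda I+B^*P_\lambda B,\quad K_\lambda=R_\lambda^{-1}B^*P_\lambda A\tag{18}$$

*has a symmetric solution with $R_\lambda\succ0$ and $A-BK_\lambda$ stable. The factor $M_\lambda^{1/2}=R_\lambda^{1/2}(I+K_\lambda(zI-A)^{-1}B)$ and its inverse are stable, and $M_\lambda=M_\lambda^{*/2}M_\lambda^{1/2}$.*

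### C. Decomposition

The following Lyapunov equations do not depend on $\lambda$:

$$\Pi=A\Pi A^*+BB^*,\qquad O=A^*OA+C^*C,\qquad \Lambda=A\Lambda A^*+A\Pi\Omega\Pi A^*.\tag{19}$$

**Lemma 3.** *Let $H_\lambda=R_\lambda^{1/2}(B^*+K_\lambda\Pi A^*)$ and $X_\lambda(z)=H_\lambda(z^{-1}I-A^*)^{-1}C^*$. Then*

$$M_\lambda^{1/2}X=X_\lambda+zR_\lambda^{1/2}K_\lambda(zI-A)^{-1}\Pi C^*,\tag{20}$$

*where the first term is strictly anticausal and the second is stable. The squared Hankel norm of $X_\lambda$ is*

$$h(\lambda)=\rho\big(O(\lambda\Pi+\Pi P_\lambda\Pi+\Lambda)\big).\tag{21}$$

### D. Final solution

If $X=0$, the LQG controller equals $Q_2$ and is optimal, with zero regret. The next theorem covers every other case.

**Theorem 2.** *Let Assumption 1 hold, let $Q_0=Q_2$, and suppose $X\neq0$. Then $\lambda_\star$ is the unique positive solution of $h(\lambda)=\lambda^2$. For $\lambda=\lambda_\star$ and a minimally realized stable $C_N$, consider the controller (6) with*

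$$\bar\xi_i=\xi_i+\Pi C^*e_i,\qquad f_i=-K_\lambda\bar\xi_i+R_\lambda^{-1/2}(C_Ne)_i,\qquad \xi_{i+1}=A\bar\xi_i+Bf_i.\tag{22}$$

*This realization is admissible, and the following hold.*

*(a) If $C_N$ is the minimizer of $\|X_\lambda+C_N\|_\infty$ given by Lemma 5, the controller has order at most $5n-1$ and regret exactly $\lambda_\star$.*

*(b) If $C_N=0$, the controller has order $3n$ and regret at most $16n^2\lambda_\star$.*

The optimal controller thus consists of a Kalman filter with $n$ states, a weighting filter with $2n$ states, and a Nehari block with at most $2n-1$ states. When $u$ and $y$ are scalar, the optimal transfer function is unique, so in that case the gain over [1] lies in its realization.

## V. Main Result III: Lower Bounds

**Theorem 3.** *In each statement below, the plant has a stable state matrix and hence satisfies Assumption 1.*

*(a) For all integers $n\ge1$ and $r\ge0$, there are a plant with $n$ states and scalar $u,y$, and a reference with $\delta=4n+r$, such that $\lambda_\star>0$ and every admissible controller attaining $\lambda_\star$ has order at least $5n+r-1$. For $r=0$, the reference is $Q_2$.*

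*(b) Let $Q_0=Q_2$. For every integer $n_0\ge1$ there is $c>1$ with the following property. For every positive multiple $n$ of $n_0$, there is a plant with $n$ states on which every admissible controller with regret at most $c\lambda_\star$ has order at least $(5-1/n_0)n$.*

*(c) Let $Q_0=Q_2$. For every $n\ge2$ and $c\ge1$, there is a plant with $n$ states and scalar $u,y$ on which every admissible controller with regret at most $c\lambda_\star$ has order at least $3n-4$.*

For the $\mathcal H_2$ reference, the worst-case order of an optimal controller is therefore exactly $5n-1$. The least order that guarantees a factor depending only on $n$ lies between $3n-4$ and $3n$. In particular, for $n\ge3$, no design with $n$ states, including LQG, has such a guarantee.

We do not close this gap of four states, and we do not claim that the factor $16n^2$ is sharp.

## References

[1] J. Hajar, O. Sabag and B. Hassibi, "Regret-optimal control under partial observability," arXiv:2311.06433, 2023.

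[2] O. Sabag, G. Goel, S. Lale and B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244.

[3] G. Goel and B. Hassibi, "Regret-optimal measurement-feedback control," *Learning for Dynamics and Control*, 2021.

[4] O. Sabag and B. Hassibi, "Regret-optimal filtering for prediction and estimation," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[5] G. Goel and B. Hassibi, "Measurement-feedback control with optimal data-dependent regret," arXiv:2209.06425.

[6] J. Liu and P. Seiler, "Robust regret optimal control," arXiv:2307.14297.

[7] A. Didier, J. Sieber and M. N. Zeilinger, "A system level approach to regret optimal control," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[8] D. J. N. Limebeer and Y. S. Hung, "An analysis of the pole-zero cancellations in $H^\infty$-optimal control problems of the first kind," *SIAM J. Control Optim.*, vol. 25, 1987.

[9] D. J. N. Limebeer and B. D. O. Anderson, "An interpolation theory approach to $H^\infty$ controller degree bounds," *Linear Algebra Appl.*, vol. 98, 1988.

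[10] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[11] T. Kailath, A. H. Sayed and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[12] B. P. Molinari, "The stabilizing solution of the discrete algebraic Riccati equation," *IEEE Trans. Autom. Control*, vol. 20, 1975.

[13] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[14] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[15] P. Gahinet and P. Apkarian, "A linear matrix inequality approach to $H_\infty$ control," *Int. J. Robust Nonlinear Control*, vol. 4, 1994.

[16] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[17] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.

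## Appendix A. Canonical Factorizations and Other Tools

The results in this appendix are known. Symbols in Lemmas 4, 5 and 7 are local to those lemmas.

**Lemma 4** ([12]). *Let $A$ be stable and $\Omega,R$ symmetric. Suppose that*

$$M=\binom{(zI-A)^{-1}B}{I}^*\begin{pmatrix}\Omega&S\\ S^*&R\end{pmatrix}\binom{(zI-A)^{-1}B}{I}\succ0$$

*on the circle. Then $P=A^*PA+\Omega-K_P^*R_PK_P$, with $R_P=R+B^*PB$ and $K_P=R_P^{-1}(B^*PA+S^*)$, has a symmetric solution with $R_P\succ0$ and $A-BK_P$ stable. Moreover, $M=G^*G$ for $G=R_P^{1/2}(I+K_P(zI-A)^{-1}B)$.*

**Lemma 5** (Nehari; Adamjan, Arov and Krein; Glover; see [13], [14]). *Let $Z=\sum_{j\ge0}Z_jz^{j+1}\ne0$ be real rational, of degree at most $m$, with no pole in $|z|\le1$. Let $\sigma$ be the norm of the Hankel matrix $[Z_{j+k}]_{j,k\ge0}$. Then:*

- *$\sigma^2$ is the spectral radius of the product of the two Gramians of $Z$;*
- *$\min_{G\in\mathcal H^\infty}\|Z+G\|_\infty=\sigma$, and some minimizer is real rational of degree at most $m-1$;*
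- *if $Z$ is scalar, the minimizer is unique, even with complex coefficients allowed, and $|Z+G|=\sigma$ on the circle.*

The low-degree minimizer is given in closed form in [13]. Those formulas apply after padding $Z$ with zeros to make it square and passing to continuous time by the bilinear map.

**Lemma 6** ([15]). *Suppose $(\mathsf A,\mathsf B_2)$ is stabilizable and $(\mathsf A,\mathsf C_2)$ is detectable. The plant (9) has an internally stabilizing controller with closed-loop norm less than $g$ if and only if (10)–(12) are feasible. If a solution has $\operatorname{rank}(I-\mathsf R\mathsf S)\le k$, there is such a controller of order at most $k$.*

**Lemma 7** (Kalman–Yakubovich–Popov). *Let $J_1,J_2$ be real matrices of equal size and $M$ real symmetric. Suppose $\zeta^*M\zeta<0$ for every complex $\zeta\neq0$ that satisfies $J_1\zeta=zJ_2\zeta$ for some $|z|=1$. Then $M+J_1^*SJ_1-J_2^*SJ_2\prec0$ for some real symmetric $S$.*

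*Proof.* We follow [16]. If no such $S$ exists, separation gives $Z\succeq0$, $Z\ne0$, with $J_1ZJ_1^*=J_2ZJ_2^*$ and $\operatorname{tr}MZ\ge0$. Then $J_1Z^{1/2}=J_2Z^{1/2}U$ for a unitary $U$. Take an orthonormal eigenbasis $(u_j)$ of $U$ and put $\zeta_j=Z^{1/2}u_j$. The hypothesis applies to each nonzero $\zeta_j$, so $\operatorname{tr}MZ=\sum_j\zeta_j^*M\zeta_j<0$, a contradiction. ∎

We also use the following identity, which is checked by clearing the inverses. If $\Pi=A\Pi A^*+BB^*$, then

$$(zI-A)^{-1}BB^*(z^{-1}I-A^*)^{-1}=\Pi+(zI-A)^{-1}A\Pi+\Pi A^*(z^{-1}I-A^*)^{-1}.\tag{23}$$

## Appendix B. Proofs

### Proof of Theorem 1

The plants (1) and (9) have the same stabilizing controllers. By (8), the squared closed-loop norm of (9) is $\beta^2+\operatorname{Reg}(K)$. Lemma 6 therefore gives $\lambda_\star=g_\star^2-\beta^2$.

*Step 1: (10) and (11) are solvable for every $g>\beta$.* Fix $|z|=1$ and a complex vector $d$. Close (9) with (6) and $f=Y_0(z)e$. Since $F_c$, $F_e$ and the state matrix of $\Gamma$ are stable, this loop has a unique sinusoidal solution at frequency $z$. It satisfies $z\mathsf x=\mathsf A\mathsf x+\mathsf B_1d+\mathsf B_2u$ and, by (8), $\|o\|=\beta\|d\|$.

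Suppose $(\mathsf x,d)\ne0$ satisfies $z\mathsf x=\mathsf A\mathsf x+\mathsf B_1d$ and $\mathsf C_2\mathsf x+\mathsf D_{21}d=0$. Together with $\hat x=0$ and $e=f=u=0$, it is the sinusoidal solution just described. Hence $d\ne0$ and $\|\mathsf C_1\mathsf x+\mathsf D_{11}d\|=\beta\|d\|<g\|d\|$. Take the Schur complement of the last block of (10), and apply Lemma 7 on $\ker(\mathsf C_2\ \ \mathsf D_{21})$. This gives $\mathsf S$.

Dually, suppose $(p,q)\ne0$ satisfies $\bar zp=\mathsf A^*p+\mathsf C_1^*q$ and $\mathsf B_2^*p+\mathsf D_{12}^*q=0$. Stabilizability gives $q\ne0$. For every $d$, the sinusoidal solution satisfies

$$q^*o=p^*(z\mathsf x-\mathsf A\mathsf x-\mathsf B_2u)+q^*\mathsf D_{11}d=(\mathsf B_1^*p+\mathsf D_{11}^*q)^*d.$$

Thus $\|\mathsf B_1^*p+\mathsf D_{11}^*q\|\le\beta\|q\|<g\|q\|$, and Lemma 7 gives $\mathsf R$ in the same way.

*Step 2: order reduction.* If $\lambda_\star>0$, choose $\beta<g'<g_\star<g$. A solution of (10)–(11) at $g'$ also solves them at $g$, and it violates (12) because $g'<g_\star$. Join it by a segment to a solution of (10)–(12) at $g$. At some point of this segment, the matrix in (12) is positive semidefinite and singular, so $I-\mathsf R\mathsf S$ is singular. By convexity, (10)–(11) hold there. Lemma 6 gives a controller of order at most $k=n+\delta-1$ with closed-loop norm less than $g$.

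*Step 3: attainment.* Take such controllers $K_j$ for levels $g_j\downarrow g_\star$. By (7), their parameters $Y_j$ are bounded in $\mathcal H^\infty$. A subsequence converges locally uniformly on $\mathbb E$ to some $Y\in\mathcal H^\infty$.

Since $P_{22}$ is strictly causal, each Markov parameter of $K_j=(I+Q_jP_{22})^{-1}Q_j$ is a polynomial in finitely many Markov parameters of $Y_j$. They therefore converge to those of the controller $K$ defined by $Y$. Every finite Hankel matrix of $K$ then has rank at most $k$, so $K$ is rational with $\deg K\le k$. Consequently $Y$ is rational and stable, and a minimal realization of $K$ is admissible. By pointwise convergence on $\mathbb E$, its closed-loop norm is at most $g_\star$. ∎

### Proof of Lemma 1

Close the loop (6) with $f=Ye$ and take $d\in\ell_2$, so that all signals lie in $\ell_2$. Steps 1 and 2 are the standard completion of squares (see [6]) and the Bryson–Frazier smoother (see [11]).

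*Step 1: the cost.* Put $\omega=R_c^{1/2}(u+K_cx)$. Then $x_{i+1}=F_cx_i+B_c\omega_i+G_1w_i$, and (5) gives

$$\|s_i\|^2+\|u_i\|^2=\|\omega_i\|^2+x_i^*Px_i-(x_{i+1}-G_1w_i)^*P(x_{i+1}-G_1w_i).$$

Let $\pi\in\ell_2$ solve $\pi_i=F_c^*\pi_{i+1}+PG_1w_i$. Summation by parts gives $\sum_ix_{i+1}^*PG_1w_i=\langle B_c\omega+G_1w,\pi\rangle$. Hence

$$J=\|\omega+B_c^*\pi\|_2^2+J_w,\qquad J_w=2\langle G_1w,\pi\rangle-\langle G_1w,PG_1w\rangle-\|B_c^*\pi\|_2^2.\tag{24}$$

The form $J_w$ does not depend on $Y$. Denote its symbol, as a form in $d$, by $\Phi_w$.

*Step 2: the smoothing error.* Put $\tilde x=x-\hat x$, $G_e=(G_1\ \ {-K_e})$ and $D_e=(0\ \ R_e^{-1/2})$. Then

$$\tilde x_{i+1}=F(x_i-\bar x_i)+G_1w_i=F_e\tilde x_i+G_ed_i,\qquad e=C_e\tilde x+D_ed.$$

Thus $\tilde x=\tilde\Theta d$ with $\tilde\Theta=(zI-F_e)^{-1}G_e$. From (5),

$$\Sigma=F_e\Sigma F_e^*+G_eG_e^*,\qquad F_e\Sigma C_e^*+G_eD_e^*=0.$$

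With (23), these give $\tilde\Theta\Psi^*=\Sigma(I-zF_e^*)^{-1}C_e^*$. Let $\nu\in\ell_2$ solve $\nu_i=F_e^*\nu_{i+1}+C_e^*e_i$. Then

$$x^s:=\tilde x-\Sigma\nu=\Theta d,\qquad \Theta=\tilde\Theta(I-\Psi^*\Psi),\qquad x_i-\bar x_i=x_i^s+\Sigma F_e^*\nu_{i+1}.$$

For $j\ge0$, the coefficient of $z^{-j}$ is $F_e^j\Sigma$ in $\tilde\Theta\tilde\Theta^*$, and $\Sigma O_eF_e^j\Sigma$ in $\tilde\Theta\Psi^*\Psi\tilde\Theta^*$. Therefore

$$\Theta\Theta^*=\Sigma-\Sigma O_e\Sigma+\Theta_++\Theta_+^*,\qquad \Theta_+=(I-\Sigma O_e)(zI-F_e)^{-1}F_e\Sigma.\tag{25}$$

*Step 3: the common realization.* Define

$$\mu_{i+1}=PF(x_i-\bar x_i)+\pi_i=P\tilde x_{i+1}+F_c^*\pi_{i+1}.$$

Since $R_c^{1/2}K_c=B_c^*PF$, we have $\omega_i+B_c^*\pi_i=f_i+B_c^*\mu_{i+1}$. Use the second expression for $\mu_i$, the first for $\mu_{i+1}$, and $F_c^*PF=P-L^*L$. This gives

$$\mu_i-F_c^*\mu_{i+1}=L^*L(x_i-\bar x_i)+P\Sigma C_e^*e_i.$$

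Combining it with Step 2,

$$\binom{\mu_i}{\nu_i}=A^*\binom{\mu_{i+1}}{\nu_{i+1}}+C^*e_i+\binom{L^*Lx_i^s}{0}.$$

It follows that $\omega+B_c^*\pi=(N+E\Psi)d$, where $N=B_c^*(z^{-1}I-F_c^*)^{-1}L^*L\Theta$. By (24),

$$T_Q^*T_Q=\Phi_w+(N+E\Psi)^*(N+E\Psi),\qquad N\Psi^*=0.\tag{26}$$

The two blocks of $(zI-A)^{-1}B$ are $\Xi=(zI-F_c)^{-1}B_c$ and $(zI-F_e)^{-1}F_e\Sigma L^*L\Xi$. Substituting (25) into $NN^*=\Xi^*L^*L\Theta\Theta^*L^*L\Xi$ therefore gives $NN^*=W$.

*Part (a).* The trace of (26) is $\|E\|_F^2$ plus a term independent of $Y$. Its unique minimizer $Y=-X$ thus corresponds to $Q_2$, and (7) gives the first identity in (15). For the second, $e=0$ implies $\tilde x=(zI-F)^{-1}G_1w$, so $L\Theta=(P_{11}\ \ 0)(I-\Psi^*\Psi)$. Hence $L\Theta\Theta^*L^*=P_{11}V^{-1}P_{11}^*$. It remains to use $L\Xi=P_{12}T^{-1/2}$.

*Part (b).* At a fixed frequency, write $d=d_1+\Psi^*e$ with $d_1\in\ker\Psi$. By (26),

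$$d^*(T_Q^*T_Q-\Phi-\lambda I)d=2\operatorname{Re}\langle Nd_1,(E-E_0)e\rangle-\lambda\|d_1\|^2+e^*(E^*E-E_0^*E_0-\lambda I)e.$$

The maximum over $d_1$ is attained at $d_1=\lambda^{-1}N^*(E-E_0)e$, which lies in $\ker\Psi$. Substitution gives (16).

*Part (c).* The map $d\mapsto(w,\pi)$ has degree at most $n$, so $\deg\Phi_w\le2n$. The matrix $N+E_0\Psi$ is the cascade

$$d\mapsto(\tilde x,e)\mapsto(x^s,e)\mapsto\Xi^*L^*Lx^s+E_0e,$$

whose factors have degrees at most $n$, $n$ and $n+\deg E_0$. McMillan degree is subadditive under sums and products, so (26) gives $2\delta\le2n+2(3n+\deg E_0)$. ∎

### Proof of Lemma 2

By Lemma 1(a), $M_\lambda\succ0$ on the circle. Apply Lemma 4 with $S=0$ and $R=\lambda I$. ∎

### Proof of Lemma 3

Expanding $M_\lambda^{1/2}X$ with (23) gives (20). The Gramians of $X_\lambda$ are $O$ and the solution of $Z=AZA^*+H_\lambda^*H_\lambda$. By (18),

$$\begin{aligned}H_\lambda^*H_\lambda&=\lambda BB^*+BB^*P_\lambda BB^*+BB^*P_\lambda A\Pi A^*+A\Pi A^*P_\lambda BB^*\\&\quad+A\Pi(A^*P_\lambda A+\Omega-P_\lambda)\Pi A^*\\ &=\lambda BB^*+\Pi P_\lambda\Pi-A\Pi P_\lambda\Pi A^*+A\Pi\Omega\Pi A^*,\end{aligned}$$

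where the last line uses $\Pi=BB^*+A\Pi A^*$. Hence $Z=\lambda\Pi+\Pi P_\lambda\Pi+\Lambda$, and Lemma 5 gives (21). ∎

### Proof of Theorem 2

By Lemmas 2, 3 and 5,

$$h(\lambda)=\min_{Y\in\mathcal H^\infty}\|M_\lambda^{1/2}(Y+X)\|_\infty^2,$$

and a real rational $Y$ attains the minimum. By (17), regret at most $\lambda$ is therefore achievable exactly when $h(\lambda)\le\lambda^2$.

Since $X\ne0$ is strictly anticausal, $h>0$. For $\lambda'\ge\lambda$, we have $M_\lambda\preceq M_{\lambda'}\preceq(\lambda'/\lambda)M_\lambda$, and hence $h(\lambda)\le h(\lambda')\le(\lambda'/\lambda)h(\lambda)$. Thus $h(\lambda)/\lambda^2$ is continuous and decreases strictly from $\infty$ to $0$. This identifies $\lambda_\star$.

Set $\lambda=\lambda_\star$. Use as closed-loop coordinates $\tilde x$, the state of $C_N$, $\xi$ and $\hat x$. The state matrix is block triangular, with diagonal blocks $F_e$, the state matrix of $C_N$, $A-BK_\lambda$ and $F_c$. All four are stable, so the controller is admissible. Its order is $3n+\deg C_N$.

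Equation (22) gives $\bar\xi=(zI-A)^{-1}(Bf+z\Pi C^*e)$ and $R_\lambda^{1/2}(f+K_\lambda\bar\xi)=C_Ne$. By (20), the map $Y:e\mapsto f$ satisfies

$$M_\lambda^{1/2}(Y+X)=X_\lambda+C_N.$$

In case (a), the right side has norm $\lambda_\star$, so (17) holds, and $\deg C_N\le2n-1$.

For (b), we use the nuclear-norm argument of [17]. Write $X_\lambda=\sum_{j\ge0}Z_jz^{j+1}$. Its Hankel matrix has rank at most $2n$ and norm $\lambda_\star$, so its nuclear norm is at most $2n\lambda_\star$. For unit vectors $a,b$, each of $\sum_j|a^*Z_{2j}b|$ and $\sum_j|a^*Z_{2j+1}b|$ is a sum of absolute matrix elements between two orthonormal families. Each is therefore at most the nuclear norm, and $\|X_\lambda\|_\infty\le4n\lambda_\star$. With $\lambda'=16n^2\lambda_\star$,

$$E^*M_{\lambda'}E\preceq16n^2E^*M_{\lambda_\star}E\preceq(\lambda')^2I.$$

This is (17) at level $\lambda'$. ∎

### Proof of Theorem 3(a)

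We count the poles that an optimal closed loop must have.

*Step 1: the plant and the reference.* For small $\alpha>0$, put $t=z^n$ and $p=z^{n-1}/(t-\alpha)$. Take a minimal realization $(F,G_1,L)$ of $p$, and set $H=L$ and $G_2=2G_1$. Then $T=1+4p^*p$ and $U=V=1+p^*p$, so

$$T^{1/2}=\sqrt{R_c}\,\frac{t-\alpha_c}{t-\alpha},\qquad U^{1/2}=\sqrt{R_e}\,\frac{t-\alpha_e}{t-\alpha}.$$

Here $0<\alpha_c<\alpha_e<\alpha$ solve

$$\alpha_c+\alpha_c^{-1}=(5+\alpha^2)/\alpha,\qquad \alpha_e+\alpha_e^{-1}=(2+\alpha^2)/\alpha.$$

As $\alpha\to0$, we have $R_c=\alpha/\alpha_c\to5$ and $R_e=\alpha/\alpha_e\to2$. Put

$$b=(t-\alpha_c)(t-\alpha_e),\qquad b^\sharp=(1-\alpha_ct)(1-\alpha_et),\qquad \kappa=2/\sqrt{R_cR_e}.$$

The $2n$ distinct zeros of $b$ are the eigenvalues of $F_c$ and $F_e$. By (3) and (15),

$$W=\frac{\kappa^2t^2}{b\,b^\sharp},\qquad -T^{1/2}Q_2U^{1/2}=\frac{\kappa zt}{(t-\alpha)b^\sharp},\qquad Q_2=-\frac{\kappa^2zt(t-\alpha)}{2\,b\,b^\sharp}.\tag{27}$$

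The middle function is $E$ for the admissible controller $K=0$, so $X$ is its strictly anticausal part. Thus the poles of both $W$ and $X$ in $\mathbb E$ are exactly the $2n$ zeros of $b^\sharp$, and they are simple. For small $\alpha$, these zeros have modulus greater than $2$.

Define the reference by

$$E_0=\tau\Big(\frac{1-2z}{z-2}\Big)^r,$$

with $\tau=0$ if $r=0$, and with small $\tau\in(0,1)$ otherwise. Then $E_0^*E_0=\tau^2$, $|E_0|\le\tau$ in the unit disc, and $|E_0^*|\le\tau$ on $\mathbb E$.

*Step 2: the optimal controller.* Put $\Delta=E-E_0$, $D=1+W/\lambda$ and $\Upsilon=D\Delta+E_0$. On the circle, (16) reads

$$\Delta^*\Upsilon+E_0^*\Delta\le\lambda,\qquad\text{or equivalently}\qquad|\Upsilon|^2\le\lambda D+\tau^2.\tag{28}$$

Let $\phi$ be stable with stable inverse, with $\phi(\infty)>0$ and $|\phi|^2=D^2/(\lambda D+\tau^2)$. Then (28) is the Nehari condition

$$\|\phi Y+\chi\|_\infty\le1,\qquad \chi=\phi\,(X-E_0+E_0/D).$$

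As $(\alpha,\tau)\to0$, the first two functions in (27) tend to $2/5$ and $\sqrt{2/5}\,z$, uniformly on $2/3\le|z|\le3/2$. The analytic extension of $\log|\phi|^2$ likewise tends to a constant there, uniformly in $\lambda\in[1/2,1]$. The Fourier coefficients of these functions therefore converge in $\ell_1$, and

$$\chi\to\lambda^{-1}\sqrt{\tfrac25\big(\lambda+\tfrac25\big)}\;z$$

uniformly on the circle and in $\lambda$. The same argument shows that $\chi$ is norm-continuous in $\lambda$. The limiting Hankel operator has rank one, with norm $6/5$ at $\lambda=1/2$ and $\sqrt{14}/5<1$ at $\lambda=1$.

Fix a sufficiently small $\alpha$. For all sufficiently small $\tau$, we then have $\lambda_\star\in(1/2,1)$, and at $\lambda=\lambda_\star$ the largest Hankel singular value of $\chi$ equals $1$ and is simple. Let $Y$ belong to an optimal admissible controller. By Lemma 5, the rational function $\mathcal E=\phi Y+\chi=\phi\Upsilon/D$ has modulus one on the circle. Thus (28) holds with equality, which gives the rational identity

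$$\Delta^*=\frac{\lambda-E_0^*\Delta}{\Upsilon}.\tag{29}$$

*Step 3: zeros of $\Upsilon$.* Let $m$ be the winding number of $\mathcal E$ along the counterclockwise unit circle. By the Toeplitz index formula [14], the causal $f\in\ell_2$ for which $\mathcal Ef$ is strictly anticausal form a space of dimension at least $m$. The Hankel operator preserves the norm of every such $f$. Since its largest singular value is simple, $m\le1$.

Both $\phi$ and $D$ have winding number zero. Hence $m$ is the number of poles minus the number of zeros of $\Upsilon$ in $\mathbb E$. Now $\Upsilon=DE-\lambda^{-1}WE_0$ has a double pole at each zero of $b^\sharp$, and a pole of order $r$ at $2$. It therefore has at least $4n+r-1$ zeros in $\mathbb E$, counted with multiplicity.

*Step 4: poles of $Y$.* For small $\tau$, the numerator of (29) vanishes at none of these zeros. Indeed, at a common zero $z_0$ we would have $D\Delta=-E_0$ and $E_0^*\Delta=\lambda$. These give

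$$W(z_0)=-\lambda-\tau^2,\qquad E_0^*(z_0)E(z_0)=\lambda+\tau^2.$$

Every pole of $X$ is a pole of $W$, so $X$ is bounded on $\{z\in\mathbb E:|W(z)|\le2\}$. Also, (16) gives $|E|^2\le\lambda+\tau^2\le2$ on the circle, so $|Y|\le\sqrt2+\|X\|_\infty$ on $\mathbb E$. Thus $|E(z_0)|$ has a bound independent of $\tau$. For small $\tau$, this contradicts $\tau|E(z_0)|\ge1/2$.

By (29), $\Delta$ has at least $4n+r-1$ poles in the open unit disc. They are poles of $Y$, because $X$ and $E_0$ are analytic there.

At a zero of $b^\sharp$, the numerator of (29) has at most a simple pole, while the denominator has a double pole. Hence $\Delta$ vanishes at every zero of $b$. At these points $Y$ is finite and $|E|=|E_0|\le\tau$.

*Step 5: poles of the closed loop.* By (15),

$$Q=Q_2+\frac{\kappa(t-\alpha)^2}{2b}\,E.$$

By (27), $Q_2$ has a nonzero residue at each of the $2n$ zeros of $b$. For small $\tau$, so does $Q$, which is an entry of $T_Q$.

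At every other point of the disc, $T_{\rm lqg}$ is finite, and the vectors

$$\Psi_c=\frac{(2z^{n-1},\ t-\alpha)^{\mathsf T}}{\sqrt{R_c}\,(t-\alpha_c)},\qquad \Psi=\frac{(z^{n-1},\ t-\alpha)}{\sqrt{R_e}\,(t-\alpha_e)}$$

are finite and nonzero. By (7), each pole of $Y$ is a pole of the same order in some entry of $T_Q$. Therefore

$$\deg T_Q\ge2n+(4n+r-1).$$

A controller of order $k$ gives a closed loop with $n+k$ states, so $k\ge5n+r-1$. Theorem 1 now implies $\delta\ge4n+r$, and Lemma 1(c) gives equality. ∎

### Proof of Theorem 3(b)

Take the plant of part (a) with $n_0$ states and $r=0$. Let $\lambda_0$ be its optimal regret, $Y^\circ$ its unique optimal parameter, and $T^\circ$ the optimal closed loop. Part (a) and Theorem 2 give $\deg T^\circ=6n_0-1$. Hence the Hankel matrix $\mathsf H^\circ$ of $T^\circ$ with $6n_0$ block rows and columns has rank $6n_0-1$.

Form the direct sum of $\ell=n/n_0$ copies of this plant. Its optimal regret is at most $\lambda_0$. Let $Y$ be the parameter of an admissible controller with regret at most $c\lambda_0$. By (17), for each complex unit vector $a$, the scalar function $y_a=a^*Ya$ satisfies

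$$\|M_{\lambda_0}^{1/2}(y_a+X)\|_\infty\le c\lambda_0,\tag{30}$$

where $M_{\lambda_0}$ and $X$ belong to a single copy.

Given $\eta>0$, there is $c>1$ such that every scalar $\mathcal H^\infty$ solution of (30) has its first $12n_0$ Markov parameters within $\eta$ of those of $Y^\circ$. Otherwise, a weak-$*$ limit as $c\downarrow1$ would contradict the uniqueness in Lemma 5. This $c$ does not depend on $\ell$.

The norm of a matrix is at most twice its numerical radius. The first $12n_0$ Markov parameters of $Y-Y^\circ I_\ell$ therefore have norm at most $2\eta$. By (7), after reordering coordinates, the finite Hankel matrix of the closed loop is within $c_0\eta$ of $\mathsf H^\circ\otimes I_\ell$, where $c_0$ does not depend on $\ell$.

Choose $\eta$ so that $c_0\eta$ is less than the smallest nonzero singular value of $\mathsf H^\circ$. The closed loop then has degree at least $\ell(6n_0-1)$, so the controller has order at least $\ell(5n_0-1)=(5-1/n_0)n$. ∎

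### Proof of Theorem 3(c)

*Step 1: the plant.* Let $\ell=n-1$, $0<\alpha<1$ and $\epsilon=(1-\alpha)^3$. With a two-component disturbance $w$, consider

$$\theta_{i+1}=w^{(2)}_i+\epsilon u_i,\qquad y_i=\theta_i+v_i,\qquad s_{i+\ell}=\alpha s_i+\theta_i+w_i^{(1)}-\alpha w^{(2)}_{i+\ell-1}.$$

The last equation has a strictly causal realization with $\ell$ states in observer form. This is therefore a plant of the form (1), with $n$ states and a stable state matrix. With $a=z^\ell-\alpha$,

$$P_{11}=\Big(\frac1a,\ \frac{1-\alpha z^\ell}{za}\Big),\qquad P_{12}=\frac\epsilon{za},\qquad P_{21}=(0,\ z^{-1}),\qquad P_{22}=\frac\epsilon z.$$

On the circle, $1-\alpha\le|a|\le2$, $T=1+\epsilon^2/|a|^2\le2$, $U=2$ and $V=\operatorname{diag}(1,2)$. Put $q^\circ=-z^{\ell+1}/(2a)$. Then $Q_2=\epsilon q^\circ/T$, and

$$|q^\circ/T-q^\circ|\le\frac{\epsilon^2}{2|a|^3}\le\frac{|a|^2}2.\tag{31}$$

Write $Q=\epsilon q$. By (15) and (17), the regret is at most $\mu\epsilon^2$ if and only if, on the circle,

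$$2\big(\mu T+|a|^{-4}+\tfrac12|a|^{-2}\big)\,|q-q^\circ/T|^2\le\mu^2.\tag{32}$$

*Step 2: the optimal regret is small.* Take $q=q^\circ+\frac12z^{1-2\ell}a^2$. The terms in $z$ cancel at infinity, so $q$ is stable. Since the plant is stable, $q$ comes from an admissible controller. By (31), $|q-q^\circ/T|\le|a|^2$, so the left side of (32) is at most $64\mu+6$. Taking $\mu=65$ shows that $\lambda_\star\le65\epsilon^2$.

*Step 3: low order is impossible.* Suppose the claim fails, and put $\mu=65c$ and $k=3n-5$. Then, along a sequence $\alpha\uparrow1$, there are admissible controllers of order at most $k$ that satisfy (32). By (31),

$$|q-q^\circ|\le\mu|a|^2\quad\text{on the circle}.\tag{33}$$

Write $K=\epsilon\pi_1/\pi_2$, where $\pi_1,\pi_2$ are polynomials of degree at most $k$ whose joint coefficient vector has norm one. Then $q=\pi_1/\tilde\pi_2$ with $\tilde\pi_2=\pi_2-\epsilon^2\pi_1/z$, and (33) becomes

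$$|2a\pi_1+z^{\ell+1}\tilde\pi_2|\le2\mu|a|^3|\tilde\pi_2|.$$

Pass to a subsequence along which $(\pi_1,\pi_2)$ converges to $(\bar\pi_1,\bar\pi_2)\ne0$. With $a_1=z^\ell-1$ and $\varpi=2a_1\bar\pi_1+z^{\ell+1}\bar\pi_2$, we obtain

$$|\varpi|\le2\mu|a_1|^3|\bar\pi_2|\quad\text{on the circle}.\tag{34}$$

The polynomial $\varpi$ is not zero. If it were, then $\bar\pi_2\ne0$, and $q-q^\circ$ would tend to zero at all but finitely many points of the circle. By (33) and dominated convergence, its Fourier coefficients would tend to zero. But $q$ is causal, so the coefficient of $z$ in $q-q^\circ$ is always $1/2$.

At each of the $\ell$ roots of $a_1$, (34) gives $\varpi=0$, and the definition of $\varpi$ then gives $\bar\pi_2=0$. Applying (34) again shows that $\varpi$ vanishes there to order at least four. Therefore

$$4\ell\le\deg\varpi\le k+\ell+1.$$

This gives $k\ge3\ell-1=3n-4$, a contradiction. ∎
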